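# A SHORT PROOF OF THE GLOBAL OPTIMALITY CONDITIONS FOR MIXED INTEGER WEAKLY CONCAVE PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Quan and Bai proved a necessary condition and a sufficient condition for a point to minimize globally a quadratic function minus a twice continuously differentiable convex function, when each variable ranges over a compact interval or a finite set of consecutive integers. We give a short, self-contained proof of both theorems under their original hypotheses. The coefficients in the two conditions are obtained by maximizing a quotient over the feasible steps in one coordinate. Each theorem then follows from one chain of inequalities.

**Keywords.** Global optimality conditions, mixed integer programming, weakly concave functions, box constraints.

**AMS (MOS) subject classification:** 90C11, 90C26, 90C46.

## 1 Introduction

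This note concerns the problem

$$(MIP)\qquad \min\ f(x)=\tfrac12x^TAx+d^Tx-g(x)\quad\text{s.t.}\quad x\in\mathcal F:=\mathcal F_1\times\dots\times\mathcal F_n .$$

Here $A=(a_{kl})$ is a real symmetric matrix, $d\in\mathbb R^n$, and $g:\mathbb R^n\to\mathbb R$ is convex and of class $C^2$. The indices $1,\dots,n$ are partitioned into two sets $L$ and $M$, either of which may be empty. For $k\in L$, the set $\mathcal F_k$ is an interval $[u_k,v_k]$ with $u_k<v_k$. For $k\in M$, it is a set of integers $\{p_k,p_k+1,\dots,q_k\}$ with $p_k<q_k$.

Beck and Teboulle [1] gave a necessary condition and a sufficient condition for global optimality in binary quadratic programming. Related conditions were found for quadratic programs over boxes in [3], and with mixed variables in [5], [7]. Jeyakumar and Huy [2] treated the objective of $(MIP)$ under box or binary constraints, and [4] deals with smooth objectives and mixed variables. For $(MIP)$ itself, the main results are the necessary condition $[NC1]$ and the sufficient condition $[SC1]$ of Wu, Quan and Bai [8, Theorems 2.1 and 3.1].

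Both proofs in [8] rest on solving a quadratic inequality in one variable. This is done in six cases, according to the type of the variable and its position in $\mathcal F_k$, and four of these split again according to the sign of the leading coefficient. The proof of sufficiency also introduces two auxiliary functions and shows that one of them is convex and stationary at the given point. We know of no other proof in this generality. The later work [6], on constrained problems whose discrete variables take two values, also argues by position, once for necessity and again for sufficiency.

We instead divide the inequality by the square of the step. This isolates the leading coefficient, so its sign plays no role. What remains is to maximize a constant multiple of $1/t$ over the feasible steps $t$. If the coordinate can move downhill, the step should be as short as possible, and otherwise it should be as long as possible. This observation, Lemma 2.1, replaces all six chains of equivalences. The only other tools are the tangent inequality for convex functions and Taylor's theorem.

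The theorems are those of [8], and only the simplification is claimed here. Varying one coordinate to obtain necessity, and bounding $f$ below by a separable quadratic to obtain sufficiency, are established ideas; see [1], [2], [3], [8]. A direct second-order expansion is used for quadratic problems in [6, Theorem 3.2]. A multivariate quotient similar to ours appears, without being evaluated, in the hypothesis of [6, Theorem 4.3].

Section 2 contains the lemma and the proof of the necessary condition. Section 3 proves the sufficient condition.

## 2 The necessary global optimality condition for $(MIP)$

We write $B\preceq C$ when $C-B$ is positive semidefinite, and $e_k$ for the $k$th unit vector. Fix $\bar x\in\mathcal F$ and put

$$h:=\nabla f(\bar x)=d+A\bar x-\nabla g(\bar x),\qquad w_k:=\max\mathcal F_k-\min\mathcal F_k,$$

$$s_k:=\begin{cases}-h_k,&\bar x_k=\min\mathcal F_k,\\ h_k,&\bar x_k=\max\mathcal F_k,\\ |h_k|,&\text{otherwise},\end{cases}\qquad\quad b_k:=\begin{cases}2s_k/w_k,&k\in L,\\ 2\max\{s_k,\ s_k/w_k\},&k\in M.\end{cases}\tag{2.1}$$

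In the notation of [8], $s_k=\tilde{\bar x}_kh_k$ and $b=(b_1,\dots,b_n)^T$ is the vector $b_{\bar x}$. Note that $w_k\ge1$ for $k\in M$.

A *step* in coordinate $k$ is an element of the nonempty set

$$T_k:=\{t\ne0\mid \bar x_k+t\in\mathcal F_k\}.$$

A step $t$ is *downhill* if $h_kt<0$.

**Lemma 2.1.** *For each $k$,*

$$\sup_{t\in T_k}\frac{-2h_k}{t}=\begin{cases}+\infty,&\text{if }k\in L\text{ and }b_k>0,\\ b_k,&\text{otherwise}.\end{cases}\tag{2.2}$$

*Proof.* Steps are positive at the lower endpoint of $\mathcal F_k$, negative at the upper endpoint, and of both signs elsewhere. So (2.1) says that $s_k=|h_k|>0$ if there is a downhill step, and $s_k=-|h_k|$ if there is none.

Suppose there is a downhill step. The quotient in (2.2) equals $2s_k/|t|>0$ on downhill steps and is negative on the others. For $k\in M$, the shortest downhill step has length $1$, so the supremum is $2s_k=b_k$. For $k\in L$, we have $b_k>0$ and there are arbitrarily short downhill steps, so the supremum is $+\infty$.

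Suppose there is none. Since $s_k\le0$ and $|t|\le w_k$, every step satisfies

$$\frac{-2h_k}{t}=\frac{2s_k}{|t|}\le\frac{2s_k}{w_k}=b_k\le0 .$$

If $h_k=0$, every step attains the value $b_k$. Otherwise $\bar x_k$ must be an endpoint, and the step to the other endpoint attains it. $\square$

**Theorem 2.1** ([8, Theorem 2.1]). *If $\bar x$ is a global minimizer of $(MIP)$, then*

$$[NC1]\qquad b_k\le\min\{0,a_{kk}\}\ \ (k\in L),\qquad b_k\le a_{kk}\ \ (k\in M).$$

*Proof.* Let $t\in T_k$. Convexity gives $g(\bar x+te_k)-g(\bar x)\ge t\,(\nabla g(\bar x))_k$, and hence

$$0\le f(\bar x+te_k)-f(\bar x)\le h_kt+\tfrac12a_{kk}t^2 .$$

Dividing by $t^2/2$ shows that the supremum in (2.2) is at most $a_{kk}$. In particular it is finite. By Lemma 2.1 it therefore equals $b_k$, and $b_k\le0$ if $k\in L$. $\square$

Condition $[NC1]$ is the inequality $\operatorname{diag}(b_{\bar x})\preceq\operatorname{diag}(\tilde A)$ of [8], written entry by entry. Taking $L=\emptyset$ or $M=\emptyset$ gives the conditions $[NC2]$ and $[NC3]$ of that paper.

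**Example 2.1.** The problem in [8, Example 3.1] is

$$\min\ -x_1^2+4x_2^2+x_1x_2-2x_1-\tfrac14x_2^4\quad\text{s.t.}\quad x_1\in[-1,1],\ \ x_2\in\{-1,0,1\},$$

with $g(x)=x_2^4/4$. At $\bar x=(1,0)^T$ we have $h=(-4,1)^T$. The first coordinate has no downhill step, and its longest step $t=-2$ gives $b_1=-4$. The second has the downhill step $t=-1$, which gives $b_2=2$. Since $a_{11}=-2$ and $a_{22}=8$, condition $[NC1]$ holds.

## 3 The sufficient global optimality condition for $(MIP)$

Let $\bar{\mathcal F}$ be the box $\prod_{k=1}^n[\min\mathcal F_k,\max\mathcal F_k]$, and write $H(z):=\nabla^2f(z)=A-\nabla^2g(z)$.

**Theorem 3.1** ([8, Theorem 3.1]). *A point $\bar x\in\mathcal F$ is a global minimizer of $(MIP)$ whenever*

$$[SC1]\qquad b_k\le0\ \ (k\in L),\qquad \operatorname{diag}(b)\preceq H(z)\ \ (z\in\bar{\mathcal F}).$$

*Proof.* Let $x\in\mathcal F$ and $y=x-\bar x$. By Lemma 2.1 and the first part of $[SC1]$, we have $b_k\ge-2h_k/y_k$ whenever $y_k\ne0$. Thus $h_ky_k+\frac12b_ky_k^2\ge0$ for every $k$. By Taylor's theorem and the second part of $[SC1]$, there is a point $z$ on the segment $[\bar x,x]\subset\bar{\mathcal F}$ such that

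$$f(x)-f(\bar x)=h^Ty+\tfrac12y^TH(z)y\ \ge\ \sum_{k=1}^n\left(h_ky_k+\tfrac12b_ky_k^2\right)\ \ge\ 0.\qquad\square$$

For $g=0$, this is the condition $[SC2]$ of [8]. The next corollary recovers the remaining sufficient conditions of that paper: its first alternative is $[SC3]$, which becomes $[SC4]$ when $M=\emptyset$, and its second is $[SC5]$.

**Corollary 3.1** ([8, Corollaries 3.2–3.4]). *Let*

$$\alpha_k:=\min_{z\in\bar{\mathcal F}}\Big(H_{kk}(z)-\sum_{l\ne k}|H_{kl}(z)|\Big),\qquad \mu:=\min_{z\in\bar{\mathcal F}}\lambda_{\min}(H(z)),$$

*where $\lambda_{\min}$ denotes the least eigenvalue. Suppose that $\bar x\in\mathcal F$ and $b_k\le0$ for all $k\in L$. If $b_k\le\alpha_k$ for all $k$, or if $b_k\le\mu$ for all $k$, then $\bar x$ is a global minimizer of $(MIP)$.*

*Proof.* Let $z\in\bar{\mathcal F}$. Under the first alternative, the symmetric matrix $H(z)-\operatorname{diag}(b)$ is diagonally dominant with nonnegative diagonal, and so is positive semidefinite. Under the second, $\operatorname{diag}(b)\preceq\mu I\preceq H(z)$. In both cases Theorem 3.1 applies. $\square$

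**Example 3.1.** In Example 2.1 we have $b_1=-4\le0$ and

$$H(z)-\operatorname{diag}(b)=\begin{pmatrix}2&1\\1&6-3z_2^2\end{pmatrix}.$$

This matrix is positive definite for $|z_2|\le1$. Hence $[SC1]$ holds, and $(1,0)^T$ is a global minimizer.

## 4 References

[1] A. Beck and M. Teboulle, Global optimality conditions for quadratic optimization problems with binary constraints, *SIAM J. Optim.*, **11**, (2000) 179–188.

[2] V. Jeyakumar and N. Q. Huy, Global minimization of difference of quadratic and convex functions over box or binary constraints, *Optim. Lett.*, **2**, (2008) 223–238.

[3] V. Jeyakumar, A. M. Rubinov and Z. Y. Wu, Sufficient global optimality conditions for non-convex quadratic minimization problems with box constraints, *J. Global Optim.*, **36**, (2006) 471–481.

[4] V. Jeyakumar, S. Srisatkunarajah and N. Q. Huy, Unified global optimality conditions for smooth minimization problems with mixed variables, *RAIRO Oper. Res.*, **42**, (2008) 361–370.

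[5] G. Q. Li, Z. Y. Wu and J. Quan, A new local and global optimization method for mixed integer quadratic programming problems, *Appl. Math. Comput.*, **217**, (2010) 2501–2512.

[6] B. Muraleetharan, S. Selvarajan, S. Srisatkunarajah and K. Thirulogasanthar, Lagrange multiplier local necessary and global sufficiency criteria for some non-convex programming problems, arXiv:1804.02270, (2018).

[7] Z. Y. Wu and F. S. Bai, Global optimality conditions for mixed nonconvex quadratic programs, *Optimization*, **58**, (2009) 39–47.

[8] Z. Y. Wu, J. Quan and F. S. Bai, Global optimality conditions for mixed integer weakly concave programming problems, *Dyn. Contin. Discrete Impuls. Syst. Ser. B*, (2010).
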